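\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}_\sigma}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Semidefinite Program Gives the Exact Worst-Case Gap of Leader-Following Distributed Filtering on Each Strongly Connected Digraph at Bounded Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyu, Wen, Lv, Duan, and Shi proposed a distributed filter that fuses measurements over a strongly connected directed graph. They gave a sufficient number of fusion steps for stability and an upper bound on the covariance gap to the centralized Kalman filter. This paper replaces both estimates by exact results for the class of observable plants, of any dimension, that have a stabilizing Kalman gain and a signal-to-noise ratio at most $\sigma$. For each graph with $N$ sensors, each admissible choice of gains, and each fusion step number, the filter is stable on this class if and only if $N$ explicit matrices of order $N$ have a common quadratic Lyapunov function. In that case, the largest relative gap over the class equals the value of a semidefinite program, both for the whole network and for each sensor. The spectral radius of the fusion error map cannot replace this test: it can be arbitrarily small while the filter is unstable. For large step numbers, the program gives the leading constant of the worst-case gap and twice the earlier decay exponent. With enough steps, a locally computed rescaling of the filter gain removes the steady-state gap.
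\end{abstract}

\begin{IEEEkeywords}
Distributed filter, directed graph, worst-case performance, common Lyapunov function, semidefinite programming.
\end{IEEEkeywords}

\section{Introduction}

Sensor networks track and monitor processes that no single device can observe in full. In distributed state estimation, every sensor must reconstruct the whole state from its own data and the messages of its neighbors. The benchmark is the centralized Kalman filter, and the main cost is the number $l$ of fusion steps between two samples.

Consensus-based filters can be grouped by what they exchange: weighted measurements \cite{olfati}, information pairs \cite{kl}, both \cite{hybrid}, or state estimates \cite{battilotti}. For the first group, Qian et al.~\cite{qian} proved that the steady-state gap to the centralized filter decays exponentially in $l$, and periodic systems were treated in \cite{periodic}. Yang et al.~\cite{yang} lowered the error by computing the true covariance of the fused measurement. For a given plant, recent work provides solvability conditions for distributed observers \cite{fattore}, matrix inequality designs \cite{zhao}, and offline steady-state gains \cite{rego}.

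The closest work is that of Lyu et al.~\cite{lyu}. Their filter fuses the measurements themselves by a leader-following recursion, whose gains can be chosen locally on a directed graph. Let $G$ be the matrix of this recursion, $r$ the total measurement dimension, and $P^{(l)}$ and $P_{cc}$ the stacked distributed and centralized error covariances. Theorem~1 of \cite{lyu} gives a step number that ensures stability. Theorem~3 of \cite{lyu} states that
\begin{equation}\label{eq:old}
\|P^{(l)}-P_{cc}\|_2\le M_1l^{Nr}\rho(G)^{l-Nr},
\end{equation}
and gives the bound $M_2\|G\|_2^l$ when $\|G\|_2<1$. Three difficulties remain.
\begin{enumerate}
\item The stability threshold needs both $G$ and the centralized closed-loop matrix to have spectral norm below one. With the largest admissible gains, the first requirement already fails on a directed cycle.
\item The constants $M_1$ and $M_2$ depend on the plant, and there is no converse. The bounds therefore do not say what accuracy a given network can guarantee with a given $l$.
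\item Each measurement is propagated by its own matrix. These matrices are in general neither normal nor commuting, so the modal decompositions used for synchronization \cite{riccati,wu} are unavailable.
\end{enumerate}

We analyze the filter of \cite{lyu} on the class $\cS$ of plants with signal-to-noise ratio at most $\sigma$ (Definition~\ref{def:class}). Every observable plant with a stabilizing Kalman gain lies in such a class, and the class restricts neither the dimensions nor the stability margin. For strongly connected graphs and the gain range of \cite{lyu}, the contributions are as follows.
\begin{enumerate}
\item A linear matrix inequality (LMI) in one $N\times N$ unknown is necessary and sufficient for stability on $\cS$ (\textbf{Theorem~\ref{thm:stab}}). No positive threshold on $\rho(G)^l$ that depends only on $\sigma$ is sufficient on all directed graphs (\textbf{Proposition~\ref{prop:nospec}}).
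\item Whenever the LMI is feasible, the least $\delta$ such that $\|P^{(l)}-P_{cc}\|_2\le\delta\|\bar P\|_2$ on $\cS$ equals the value of a semidefinite program (SDP). Here $\bar P$ is the centralized covariance. The same constraints give the exact worst-case loss of each sensor (\textbf{Theorem~\ref{thm:main}}). This is the main result. It holds for each individual graph and at finite $l$.
\item Closed-form estimates of the SDP replace \eqref{eq:old} by $M\rho(G)^{2l}$. Under a condition met by the usual local gains, they also give the loss of the worst sensor for large $l$, with constants independent of the network size (\textbf{Theorem~\ref{thm:closed}}). Beyond an explicit threshold, a local rescaling of the filter gain makes the gap zero (\textbf{Corollary~\ref{cor:zero}}).
\end{enumerate}

Several ideas are borrowed. For a scalar perturbation, our stability condition is the disc margin of discrete-time Riccati designs \cite{shaked}, which was applied to synchronization in \cite{riccati}. That the gap is of second order in the fusion error reflects the orthogonality principle \cite{anderson}. The necessity of the LMI parallels the exactness of scaling bounds in robust control when the uncertainty has arbitrary multiplicity; see \cite{ball} and its references. Here the plant plays the role of the uncertainty. To turn a dual solution of the SDP into a plant, we adapt the catalyst argument that Belovs and Yolcu \cite{belovs} devised for quantum query algorithms.

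Section~\ref{sec:pre} fixes the model and the questions. Section~\ref{sec:filter} recalls the filter and characterizes its stability, and Section~\ref{sec:perf} determines its performance. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\textit{Notations}: The symbols $\preceq$ and $\prec$ refer to the semidefinite order, while $\le$ between vectors or matrices is entrywise. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\otimes$ for the Kronecker product. In $\mathbb R^N$, $\one$ is the all-ones vector and $b_i$ is the $i$-th unit vector.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Some Useful Lemmas}

\begin{lemma}[\cite{douglas}]\label{lem:douglas}
If real matrices satisfy $HH^T\preceq\tilde H\tilde H^T$, then $H=\tilde HV$ for a real matrix $V$ with $\|V\|_2\le1$.
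\end{lemma}

\begin{lemma}[\cite{horn}]\label{lem:pf}
Let $M$ be square and entrywise nonnegative. Then $\rho(M)$ is an eigenvalue of $M$. If $h$ is a positive vector and $\alpha h\le Mh\le\beta h$, then $\alpha\le\rho(M)\le\beta$. If $M$ is irreducible and of order at least two, then $\rho(M)$ is positive and has positive left and right eigenvectors.
\end{lemma}

\begin{lemma}[\cite{sdp,sion}]\label{lem:dual}
1) If a semidefinite minimization problem is strictly feasible and bounded below, its Lagrange dual has the same value and attains it. 2) If $f$ is bilinear, $\mathcal U$ and $\mathcal V$ are nonempty finite-dimensional convex sets, and $\mathcal V$ is compact, then $\inf_{\mathcal U}\sup_{\mathcal V}f=\sup_{\mathcal V}\inf_{\mathcal U}f$.
\end{lemma}

\subsection{System Model}

A plant observed by $N\ge2$ sensors is described by
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+\omega_k,\qquad y_{j,k}=C_jx_k+\nu_{j,k},
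\end{equation}
with $x_k\in\mathbb R^n$ and $y_{j,k}\in\mathbb R^{r_j}$. The noises are zero-mean, white and Gaussian, with covariances $Q\succeq0$ and $R_j\succ0$. They are independent of each other and of the initial data, which have finite second moments. Let $C$ and $y_k$ stack the $C_j$ and $y_{j,k}$, and let $R=\diag(R_1,\dots,R_N)$. The centralized steady-state quantities satisfy
\begin{equation}\label{eq:dare}
\begin{aligned}
\Sigma&=CPC^T+R, & K&=PC^T\Sigma^{-1},\\
\bar P&=(I-KC)P, & P&=A\bar PA^T+Q.
\end{aligned}
\end{equation}
Write $K=[K_1,\dots,K_N]$, so that $K_j=\bar PC_j^TR_j^{-1}$, and put $F=A-KCA$.

Set $a_{ij}=1$ if sensor $i$ receives from sensor $j\ne i$, and $a_{ij}=0$ otherwise. The in-degrees are $d_i=\sum_ja_{ij}$, and the Laplacian is $\cL=\diag(d_1,\dots,d_N)-[a_{ij}]$.

\begin{assumption}\label{ass:plant}
The pair $(C,A)$ is observable, and $P\succeq0$ is a solution of \eqref{eq:dare} with $\rho(F)<1$.
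\end{assumption}

\begin{assumption}\label{ass:graph}
The directed graph is strongly connected.
\end{assumption}

\begin{definition}\label{def:class}
For $\sigma>0$, the class $\cS$ consists of all plants \eqref{eq:plant}, with arbitrary dimensions $n,r_1,\dots,r_N$, that satisfy Assumption~\ref{ass:plant} and $CPC^T\preceq\sigma R$.
\end{definition}

\begin{remark}
The stability of $F$ is also used in \cite{lyu}. It follows from observability when $Q\succ0$ \cite{anderson}. The number $\sigma$ compares the one-step prediction error of the signal $Cx_k$ with the measurement noise, so it is finite for unstable plants as well.
\end{remark}

\subsection{Problem Statement}

Fix the graph, the consensus gains, $l$, and $\sigma$.
\begin{enumerate}
\item Decide whether the filter of \cite{lyu} is stable for every plant in $\cS$.
\item If it is, find the largest loss relative to the centralized filter that a plant in $\cS$ can cause.
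\end{enumerate}

\section{Distributed Filter}\label{sec:filter}

This section recalls the filter, derives its error equations, and solves the first problem.

\subsection{Structure of the Filter}

In \cite{lyu}, sensor $i$ estimates $y_{j,k}$ by starting from $z_{ij,k}^{(0)}=C_jA\hat x_{i,k-1}$ and iterating, for $s=0,\dots,l-1$,
\begin{equation}\label{eq:fusion}
\begin{aligned}
z_{ij,k}^{(s+1)}=z_{ij,k}^{(s)}-\mu_{ij}\Big[&\sum_ta_{it}\big(z_{ij,k}^{(s)}-z_{tj,k}^{(s)}\big)\\
&+a_{ij}\big(z_{ij,k}^{(s)}-y_{j,k}\big)\Big].
\end{aligned}
\end{equation}
It then sets
\begin{equation}\label{eq:update}
\hat x_{i,k}=F\hat x_{i,k-1}+\sum_jK_jz_{ij,k}^{(l)}.
\end{equation}
Throughout the paper, Assumption~\ref{ass:graph} holds and the gains are \emph{admissible}, meaning that they lie in the range of \cite{lyu}:
\begin{equation}\label{eq:range}
0<\mu_{ij}\le1/(d_i+a_{ij}).
\end{equation}

With $B_j=\diag(a_{1j},\dots,a_{Nj})$, define
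\begin{equation*}
\begin{gathered}
G_j=I-\diag(\mu_{1j},\dots,\mu_{Nj})(\cL+B_j),\\
\Gamma_j=G_j^l,\qquad p_j=\Gamma_j\one=[p_{1j},\dots,p_{Nj}]^T.
\end{gathered}
\end{equation*}
Each $G_j$ is nonnegative and irreducible. Its row sums are at most one, and at least one of them is smaller, so $0<\rho(G_j)<1$ by Lemma~\ref{lem:pf}. Up to a permutation, the matrix $G$ of \cite{lyu} is block diagonal with blocks $G_j\otimes I_{r_j}$. Hence $\rho(G)=\max_j\rho(G_j)$.

If $\varepsilon_j^{(s)}$ stacks the errors $z_{ij,k}^{(s)}-y_{j,k}$ over $i$, then \eqref{eq:fusion} gives
\begin{equation}\label{eq:eps}
\varepsilon_j^{(l)}=(\Gamma_j\otimes I_{r_j})\varepsilon_j^{(0)}.
\end{equation}
Thus $p_{ij}$ is the fraction of $y_{j,k}$ that sensor $i$ still lacks after $l$ steps.

\subsection{Estimation Errors}

Let $e_k$ stack the errors $\hat x_{i,k}-x_k$, and let $P_{k|k}=\mathbb E\,e_ke_k^T$. Put
\begin{equation*}
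\begin{gathered}
\cM=I\otimes(I-KC)+\sum_j\Gamma_j\otimes K_jC_j,\\
\cA=\cM(I\otimes A),\qquad\cK=[p_1\otimes K_1,\dots,p_N\otimes K_N],
\end{gathered}
\end{equation*}
and $P_{cc}=\one\one^T\otimes\bar P$. The filter is called \emph{stable} if $\rho(\cA)<1$.

\begin{proposition}\label{prop:error}
Let Assumption~\ref{ass:plant} hold.
\begin{enumerate}
\item With $\xi_k=(I\otimes A)e_{k-1}-\one\otimes\omega_{k-1}$,
\begin{equation}\label{eq:error}
e_k=\cM\xi_k+\sum_j\big((\one-p_j)\otimes K_j\big)\nu_{j,k}.
\end{equation}
\item If the filter is stable, then $P_{k|k}$ has a limit $P^{(l)}$ that does not depend on the initial data, and
\begin{equation}\label{eq:gap}
P^{(l)}-P_{cc}=\sum_{t=0}^\infty\cA^t\cK\Sigma\cK^T(\cA^T)^t.
\end{equation}
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:error} for the proof.

\begin{remark}
The matrix $\cM$ is denoted by $\mathcal B(l)$ in \cite[Eq.~(9)]{lyu}, where its second term carries a minus sign. Equation~(34) of that paper gives the plus sign used here. The norm estimates of \cite{lyu} are unaffected.
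\end{remark}

The rest of the analysis is carried by the $N\times N$ matrices
\begin{equation}\label{eq:T}
T_0=I,\qquad T_j=\frac{I+\sigma\Gamma_j}{\sqrt{1+\sigma}},\quad j=1,\dots,N,
\end{equation}
which do not involve the plant. The first lemma below shows that they bound the measurement update of every plant in $\cS$. The second shows that plants in $\cS$ can combine them through an arbitrary contraction.

\begin{lemma}\label{lem:step}
For a plant in $\cS$, put $\Pi_j=\frac{1+\sigma}{\sigma}K_jR_jK_j^T$ for $j\ge1$, and $\Pi_0=\bar P-\sum_{j\ge1}\Pi_j$. Then $\Pi_0\succeq0$, and every $X\succeq0$ satisfies
\begin{equation}\label{eq:step}
\cM(X\otimes P)\cM^T\preceq\sum_{j=0}^NT_jXT_j^T\otimes\Pi_j.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:real}
Split the coordinates of $\mathbb R^n$ into groups $0,1,\dots,N$, of which only group $0$ may be empty. Let $D_j$ be the diagonal projector onto group $j$. Take $V\in\mathbb R^{n\times n}$ with $\|V\|_2\le1$ and $\sigma_0\in(0,\sigma]$. Put $\sigma_j=\sigma$ for $j\ge1$, $\Gamma_0=\Gamma_1$, and $p_0=p_1$. Then some plant in $\cS$ has $\bar P=I$ and
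\begin{equation}\label{eq:real}
\begin{aligned}
\cA&=\sum_{j=0}^N\frac{I+\sigma_j\Gamma_j}{\sqrt{1+\sigma_j}}\otimes D_jV,\\
\cK\Sigma\cK^T&=\sum_{j=0}^N\sigma_jp_jp_j^T\otimes D_j.
\end{aligned}
\end{equation}
If $\|V\|_2<1$, this plant has $Q\succ0$.
\end{lemma}

Appendix~\ref{app:lemmas} proves both lemmas.

\subsection{Parameter Design for $l$}

\begin{theorem}\label{thm:stab}
Let the graph be strongly connected, the gains admissible, $l\ge1$, and $\sigma>0$. The filter is stable for every plant in $\cS$ if and only if some $X\in\mathbb R^{N\times N}$ satisfies
\begin{equation}\label{eq:lmi}
X\succ0,\qquad T_jXT_j^T\prec X,\quad j=1,\dots,N.
\end{equation}
If \eqref{eq:lmi} is infeasible, stability fails for a plant in $\cS$ with $n=N^2$.
\end{theorem}

Let $\gamma_\sigma=1/(1+\sqrt{1+\sigma})$, the positive root of $1-2\gamma-\sigma\gamma^2$.

\begin{corollary}\label{cor:sym}
The condition $\rho(G)^l<\gamma_\sigma$ is necessary for stability on $\cS$. It is also sufficient if the graph is undirected and all gains are equal.
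\end{corollary}

Both statements are proved in Appendix~\ref{app:stab}. One might hope that some smaller threshold on $\rho(G)^l$ would serve for all directed graphs. The next result, proved in Appendix~\ref{app:nospec}, rules this out.

\begin{proposition}\label{prop:nospec}
For every integer $\tau\ge1$, there are a strongly connected directed graph, equal admissible gains, and a step number $l$ such that $\rho(G)^l\le e^{-\tau/5}$ and \eqref{eq:lmi} is infeasible for every $\sigma>0$.
\end{proposition}

\begin{remark}
Unlike \cite[Theorem~1]{lyu}, Theorem~\ref{thm:stab} places no condition on $\|G\|_2$ or $\|F\|_2$. Since $T_j\to(1+\sigma)^{-1/2}I$ for $j\ge1$, the LMI is feasible for all large $l$. Necessity refers to the class. An individual plant may be stable with fewer steps, and the threshold of \cite{lyu}, when it is defined, may be smaller for that plant.
\end{remark}

\section{Performance Analysis}\label{sec:perf}

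This section solves the second problem and then draws explicit consequences.

\subsection{The Exact Worst-Case Gap}

Suppose that \eqref{eq:lmi} is feasible. Let $P_i^{(l)}$ be the $i$-th diagonal block of $P^{(l)}$. Define $\delta(l)$ and $\delta_i(l)$ as the least numbers such that
\begin{equation*}
\begin{aligned}
\|P^{(l)}-P_{cc}\|_2&\le\delta(l)\|\bar P\|_2,\\
P_i^{(l)}&\preceq(1+\delta_i(l))\bar P
\end{aligned}
\end{equation*}
hold for all plants in $\cS$. Let $\cY$ be the set of $N\times N$ matrices $Y$ with
\begin{equation}\label{eq:sdp}
Y\succeq0,\qquad Y\succeq T_jYT_j^T+\sigma p_jp_j^T,\quad j=1,\dots,N.
\end{equation}

\begin{theorem}\label{thm:main}
In the setting of Theorem~\ref{thm:stab}, let \eqref{eq:lmi} be feasible. Then $\cY$ is nonempty, and the following hold.
\begin{enumerate}
\item For every plant in $\cS$ and every $Y\in\cY$,
\begin{equation}\label{eq:upper}
0\preceq P^{(l)}-P_{cc}\preceq Y\otimes\bar P.
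\end{equation}
\item These bounds are exact:
\begin{equation}\label{eq:exact}
\delta(l)=\inf_{Y\in\cY}\|Y\|_2,\qquad\delta_i(l)=\inf_{Y\in\cY}Y_{ii}.
\end{equation}
The values are the same if only plants with $Q\succ0$ are allowed.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\begin{remark}
By \eqref{eq:exact}, no bound on these relative gaps in terms of the graph, the gains, $l$, and $\sigma$ can be smaller. The plants that approach the worst case have $N^2$ strongly measured states and a long, weakly measured delay line. If the dimensions are bounded in advance, the SDP values remain upper bounds, but we do not claim that they are exact.
\end{remark}

\subsection{Convergence Analysis}

Closed forms can be stated in terms of
\begin{equation*}
\eta=\max_j\|p_j\|_2,\qquad\bar p=\max_{i,j}p_{ij}.
\end{equation*}
The quantity $\eta$ can be as large as $\sqrt N\bar p$. The next assumption is used only for the statements involving $\bar p$, which avoid this factor.

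\begin{assumption}\label{ass:dom}
Some row-stochastic matrix $W$ satisfies $G_j\le W$ for all $j$.
\end{assumption}

\begin{remark}
If $\mu_{ij}=\mu_i$, one can take $W=I-\diag(\mu_i)\cL$. If $\mu_{ij}=1/(d_i+a_{ij}+c)$ with $c\ge0$, one can take $W=I-\diag(1/(d_i+c))\cL$. The case $c=0$ gives the largest admissible gains, and $c=1$ gives those simulated in \cite{lyu}.
\end{remark}

\begin{theorem}\label{thm:closed}
In the setting of Theorem~\ref{thm:stab}, the following hold.
\begin{enumerate}
\item If $\eta<\gamma_\sigma$, then \eqref{eq:lmi} is feasible and
\begin{equation}\label{eq:eta}
(1+\sigma)\eta^2\le\delta(l)\le\frac{(1+\sigma)\eta^2}{1-2\eta-\sigma\eta^2}.
\end{equation}
Moreover, $\rho(G)^l\le\eta\le c_G\rho(G)^l$ for all $l$, where $c_G$ depends only on the graph and the gains.
\item Let Assumption~\ref{ass:dom} hold. If $\bar p<\gamma_\sigma^2$, then \eqref{eq:lmi} is feasible. If $\theta=((1+\sigma)\bar p)^{1/3}<1/2$, then
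\begin{equation}\label{eq:pbar}
(1+\sigma)\bar p^2\le\max_i\delta_i(l)\le\frac{(1+\sigma)\bar p^2}{(1-\theta)(1-2\theta)}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:closed}.

\begin{remark}
For every plant satisfying Assumption~\ref{ass:plant}, item~1) gives a constant $M$ with $\|P^{(l)}-P_{cc}\|_2\le M\rho(G)^{2l}$ at all stabilizing $l$. The finitely many small values of $l$ are absorbed in $M$. This implies both bounds of \cite[Theorem~3]{lyu}, doubles the exponent, and removes the factor $l^{Nr}$.
\end{remark}

\subsection{Removing the Gap}

By \eqref{eq:gap}, the gap is driven only by the vectors $p_j$. Sensor $i$ can obtain $p_{ij}$ without knowing the graph: it is the output of one scalar run of \eqref{eq:fusion} with all initial values equal to $1$ and all measurements equal to $0$. As in ratio consensus \cite{kempe}, the sensor can then divide by the fraction that has arrived, and replace \eqref{eq:update} by
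\begin{equation}\label{eq:rescaled}
\hat x_{i,k}=A\hat x_{i,k-1}+\sum_j\frac{K_j}{1-p_{ij}}\big(z_{ij,k}^{(l)}-z_{ij,k}^{(0)}\big).
\end{equation}

\begin{corollary}\label{cor:zero}
Suppose that $\eta<(3+2\sqrt{1+\sigma})^{-1}$, or that Assumption~\ref{ass:dom} holds and $\bar p<(2+\sqrt{1+\sigma})^{-2}$. Then, for every plant in $\cS$, the filter \eqref{eq:fusion}, \eqref{eq:rescaled} is stable and its steady-state covariance equals $P_{cc}$.
\end{corollary}

Appendix~\ref{app:zero} gives the proof.

\begin{remark}
Centralized accuracy can also be reached by changing the communication protocol, for instance by finite-time consensus \cite{yuan} or by relaying raw measurements once $l$ reaches the diameter. Such protocols may need far fewer steps. Corollary~\ref{cor:zero} keeps the recursion \eqref{eq:fusion} and its gains.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples use the largest admissible gains and are solved in closed form.

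Example 1: On a directed cycle, $G_j$ is a cyclic shift in which one entry equals $1/2$. Thus $\|G\|_2=1$, and \cite[Theorem~1]{lyu} does not apply. For $l=mN$ we have $\Gamma_j=gI$ with $g=2^{-m}$. The filter is stable on $\cS$ exactly when $g<\gamma_\sigma$. In that case \eqref{eq:sdp} reduces to $Y\succeq\delta_*\one\one^T$, where
\begin{equation*}
\delta_*=\frac{(1+\sigma)g^2}{1-2g-\sigma g^2}.
\end{equation*}
Hence $\delta_i(l)=\delta_*$ and $\delta(l)=N\delta_*$. For $\sigma=3$, the choice $l=N$ is not stable on $\cS$. The choices $l=2N$, $3N$, and $4N$ give the worst-case losses $\delta_i(l)=4/5$, $4/45$, and $4/221$.

Example 2: For two sensors and $l=3$,
\begin{equation*}
\Gamma_1=\Gamma_2^T=\begin{bmatrix}0&1/2\\1/4&0\end{bmatrix}.
\end{equation*}
The LMI \eqref{eq:lmi} forces $\rho(T_1T_2)=\|T_1\|_2^2<1$, and $X=I$ solves it in that case. A direct calculation gives
\begin{equation*}
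\|T_1\|_2=\frac{\sqrt{1+\sigma^2/64}+3\sigma/8}{\sqrt{1+\sigma}}.
\end{equation*}
The filter is therefore stable on $\cS$ exactly when $\sigma<10-6\sqrt2\approx1.51$. The spectral condition of Corollary~\ref{cor:sym} would allow $\sigma<8-4\sqrt2\approx2.34$. At $\sigma=2$, take $C_j=\sqrt{2/3}\,b_j^T$, $R_j=1$, and
\begin{equation*}
A=0.99\sqrt3\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Q=0.0597I.
\end{equation*}
Then $P=3I$ and $\rho(\cA)=0.99\|T_1\|_2\approx1.018$, although $T_1$ and $T_2$ are both Schur stable. The plant passes the error back and forth between the two measurement channels.

\section{Conclusion}\label{sec:con}

For the leader-following filter on a given strongly connected directed graph, stability over all plants of bounded signal-to-noise ratio is equivalent to an LMI, and the worst relative covariance gap is the value of an SDP. Neither involves the state dimension. Two questions are left open here: the exact worst case for plants of prescribed dimension, and the minimization of the SDP value over the consensus gains.

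\appendices

\section{Proof of Proposition~\ref{prop:error}}\label{app:error}

Item 1): The $i$-th block of $\xi_k$ is $A\hat x_{i,k-1}-x_k$. Hence $\varepsilon_j^{(0)}=(I\otimes C_j)\xi_k-\one\otimes\nu_{j,k}$. Subtracting $x_k$ from \eqref{eq:update} gives
\begin{equation*}
e_k=\big(I\otimes(I-KC)\big)\xi_k+\sum_j(I\otimes K_j)\big(\one\otimes\nu_{j,k}+\varepsilon_j^{(l)}\big).
\end{equation*}
Substituting \eqref{eq:eps} yields \eqref{eq:error}.

Item 2): By \eqref{eq:error}, $P_{k|k}$ obeys a Lyapunov recursion with the stable matrix $\cA$. It therefore converges to a limit independent of the initial data. We may thus take $x_0\sim\mathcal N(0,\bar P)$ and all initial estimates equal to zero.

Then $\hat x_{c,k}=F\hat x_{c,k-1}+Ky_k$, with $\hat x_{c,0}=0$, is the conditional mean of $x_k$ given $y_1,\dots,y_k$, and its error covariance is $\bar P$. The innovation $\iota_k=y_k-CA\hat x_{c,k-1}$ is independent of the earlier measurements and has covariance $\Sigma$ \cite{anderson}.

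Let $\zeta_k$ stack the differences $\hat x_{i,k}-\hat x_{c,k}$. Since $\varepsilon_j^{(0)}=(I\otimes C_jA)\zeta_{k-1}-\one\otimes\iota_{j,k}$, we obtain
\begin{equation*}
\zeta_k=(I\otimes F)\zeta_{k-1}+\sum_j(I\otimes K_j)\varepsilon_j^{(l)}=\cA\zeta_{k-1}-\cK\iota_k.
\end{equation*}
So $\mathbb E\,\zeta_k\zeta_k^T$ tends to the series in \eqref{eq:gap}. As a function of $y_1,\dots,y_k$, the vector $\zeta_k$ is orthogonal to $\hat x_{c,k}-x_k$. Hence $P_{k|k}=P_{cc}+\mathbb E\,\zeta_k\zeta_k^T$, which proves \eqref{eq:gap}.

\section{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:real}}\label{app:lemmas}

\emph{Lemma~\ref{lem:step}:} Suppose first that $P\succ0$, so that $\bar P^{-1}=P^{-1}+C^TR^{-1}C$ and $I-KC=\bar PP^{-1}$. For $j\ge1$ put
\begin{equation*}
E_j=\sigma^{-1}C_j^TR_j^{-1}C_j,\qquad S_j=I+\sigma\Gamma_j,
\end{equation*}
and let $E_0=P^{-1}-\sum_{j\ge1}E_j$ and $S_0=I$. The condition $CPC^T\preceq\sigma R$ says that $\|R^{-1/2}CP^{1/2}\|_2^2\le\sigma$, which is equivalent to $E_0\succeq0$.

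For $j\ge1$ we have $\Pi_j=(1+\sigma)\bar PE_j\bar P$. Since $\bar P^{-1}=E_0+(1+\sigma)\sum_{j\ge1}E_j$, it follows that $\Pi_0=\bar PE_0\bar P\succeq0$. Also $K_jC_j=\sigma\bar PE_j$, so
\begin{equation*}
\cM=(I\otimes\bar P)\Psi,\qquad\Psi=\sum_{j=0}^NS_j\otimes E_j.
\end{equation*}

We now use an operator Cauchy--Schwarz inequality in the manner of \cite{lieb}. The matrix
\begin{equation*}
\sum_{j=0}^N\begin{bmatrix}S_jXS_j^T&S_jX^{1/2}\\X^{1/2}S_j^T&I\end{bmatrix}\otimes E_j
\end{equation*}
is positive semidefinite, and its lower right block is $I\otimes P^{-1}$. Its Schur complement gives
\begin{equation*}
\Psi(X\otimes P)\Psi^T\preceq\sum_{j=0}^NS_jXS_j^T\otimes E_j.
\end{equation*}
Multiplying on both sides by $I\otimes\bar P$ proves \eqref{eq:step}.

This argument did not use the last equation in \eqref{eq:dare}. If $P$ is singular, apply it to $P+\epsilon I$ and $\sigma+\epsilon\|R^{-1/2}C\|_2^2$, with $K$ and $\bar P$ defined by the first three equations. All terms are continuous as $\epsilon\downarrow0$, so both conclusions pass to the limit.

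\emph{Lemma~\ref{lem:real}:} Let $J_j$ consist of the rows of $I_n$ in group $j$, so that $D_j=J_j^TJ_j$. Give sensor $j$ the measurement rows $\sqrt{\sigma_j/(1+\sigma_j)}\,J_j$. Give sensor~$1$, in addition, the rows of the same form with $j=0$. Take $R=I$ and
\begin{equation*}
P=\sum_{j=0}^N(1+\sigma_j)D_j,\quad A=P^{1/2}V,\quad Q=P-AA^T.
\end{equation*}
Then $Q=P^{1/2}(I-VV^T)P^{1/2}\succeq0$, with $Q\succ0$ if $\|V\|_2<1$.

Since $C^TC=I-P^{-1}$, we get $\bar P=I$ and $K=C^T$, and \eqref{eq:dare} holds. The matrix $F=P^{-1/2}V$ has norm below one, and $C$ is invertible. The matrix $CPC^T$ is diagonal with entries $\sigma_j\le\sigma$. The plant therefore lies in $\cS$. Finally,
\begin{equation*}
\cM=\sum_{j=0}^N\frac{I+\sigma_j\Gamma_j}{1+\sigma_j}\otimes D_j,
\end{equation*}
and $\Sigma$ is diagonal with entries $1+\sigma_j$. These two facts give \eqref{eq:real}.

\section{Proofs of Theorem~\ref{thm:stab} and Corollary~\ref{cor:sym}}\label{app:stab}

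\emph{Sufficiency:} Let $X$ solve \eqref{eq:lmi}, and put $X_j=X-T_jXT_j^T\succ0$ for $j\ge1$. Since $A\bar PA^T\preceq P$, Lemma~\ref{lem:step} gives
\begin{equation*}
\cA(X\otimes\bar P)\cA^T\preceq X\otimes\bar P-\sum_{j\ge1}X_j\otimes\Pi_j.
\end{equation*}
Suppose that $u^*\cA=\lambda u^*$ with $u\ne0$ and $|\lambda|\ge1$. The inequality forces $u^*(X_j\otimes K_jR_jK_j^T)u=0$ for all $j\ge1$. As $X_j\otimes R_j\succ0$, this means $u^*(I\otimes K_j)=0$. But
\begin{equation*}
\cA=I\otimes F+\sum_j(I\otimes K_j)(\Gamma_j\otimes C_jA),
\end{equation*}
so $u^*(I\otimes F)=\lambda u^*$. This contradicts $\rho(F)<1$.

\emph{Necessity:} Identify $u=[u_1^T,\dots,u_N^T]^T\in\mathbb R^{Nn}$ with the $N\times n$ matrix $U$ whose rows are the $u_i^T$. The transpose of $\sum_jT_j\otimes D_jV$ then acts as
\begin{equation}\label{eq:action}
U\mapsto\Big(\sum_jT_j^TUD_j\Big)V.
\end{equation}

Suppose that \eqref{eq:lmi} is infeasible. As $X$ ranges over the symmetric matrices, the tuples $(X,X_1,\dots,X_N)$ form a subspace that misses the open convex cone of positive definite tuples. A separating hyperplane provides $Z_0,\dots,Z_N\succeq0$, not all zero, with
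\begin{equation*}
Z_0+\sum_{j\ge1}\big(Z_j-T_j^TZ_jT_j\big)=0.
\end{equation*}
In particular, $Z_1,\dots,Z_N$ are not all zero. Define the $N\times N^2$ matrices
\begin{equation}\label{eq:H}
\begin{aligned}
H&=[Z_1^{1/2},\dots,Z_N^{1/2}],\\
H'&=[T_1^TZ_1^{1/2},\dots,T_N^TZ_N^{1/2}].
\end{aligned}
\end{equation}
Then $H\ne0$ and $HH^T\preceq H'H'^T$. By Lemma~\ref{lem:douglas}, $H=H'V$ with $\|V\|_2\le1$.

Apply Lemma~\ref{lem:real} with this $V$ and $n=N^2$. Let group $j\ge1$ be the $j$-th block of $N$ coordinates, and leave group $0$ empty. By \eqref{eq:action}, $\cA^T$ maps $H$ to $H'V=H$. Hence $\rho(\cA)\ge1$.

\emph{Corollary~\ref{cor:sym}:} By Lemma~\ref{lem:pf}, $\rho(T_j)=(1+\sigma\rho(G_j)^l)/\sqrt{1+\sigma}$. This is below one exactly when $\rho(G_j)^l<\gamma_\sigma$, and \eqref{eq:lmi} requires $\rho(T_j)<1$. For an undirected graph with equal gains, every $T_j$ is symmetric, so $X=I$ solves \eqref{eq:lmi} under that condition.

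\section{Proof of Proposition~\ref{prop:nospec}}\label{app:nospec}

Let $L=2(\tau+3)$ and $q=2^{L+1}+2$. Take $L$ disjoint complete graphs with $q$ nodes each, called cliques $0,\dots,L-1$. Mark one node of each clique as its gate. The gate of clique $c$ also receives from the gate of clique $c-1$ modulo $L$. The graph is strongly connected and $d_i\le q$, so the common gain $\mu=1/(q+1)$ is admissible. Put $l=\tau q(q+1)$.

\emph{The spectral radius is small.} By symmetry, let $j$ lie in clique $0$. Define a positive vector $h$ as follows. In clique $c\ge1$, it equals $2^c$ at the gate and $2^c(1+\frac1{4q})$ elsewhere. In clique $0$, it equals $1$ at the gate and at $j$, and $3/4$ elsewhere. The entry of $(\cL+B_j)h$ is at least
\begin{itemize}
\item $2^c\big(\frac12-\frac{q-1}{4q}\big)\ge2^c/4$ at the gate of a clique $c\ge1$;
\item $2^c/(4q)$ at the other nodes of that clique;
\item $-\frac14-\frac14+\frac34=\frac14$ at a node $i$ with $h_i=3/4$, because $a_{ij}=1$ there;
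\item $\frac{q-2}4+1-2^{L-1}=1$ at a node $i$ with $h_i=1$.
\end{itemize}
Thus $(\cL+B_j)h\ge h/(5q)$, and Lemma~\ref{lem:pf} gives
\begin{equation*}
\rho(G_j)^l\le\Big(1-\frac{\mu}{5q}\Big)^l\le e^{-\tau/5}.
\end{equation*}

\emph{The LMI is infeasible.} Run the Markov chain with transition matrix $W=I-\mu\cL$ from node $i$. Let $\kappa_s$ count its moves between cliques up to time $s$. Let $\psi_s$ equal $0$ if the chain is at a gate at time $s$, and $1$ otherwise. The expected increment of $q\kappa_s-\psi_s$ is $\mu q-\mu(q-1)=\mu$ at a gate, and it is also $\mu$ elsewhere. Therefore $q\,\mathbb E\kappa_l\le\mu l+1$, and so $\mathbb E\kappa_l\le\tau+1$.

The nodes visited up to time $l$ receive from at most $\kappa_l+2$ cliques. If $j$ lies in none of these, the rows of $G_j=W-\mu B_j$ and $W$ agree at every visited node. Expanding $p_{ij}$ as a sum of nonnegative path weights, we obtain
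\begin{equation*}
\frac1N\sum_jp_{ij}\ge1-\frac{\mathbb E\kappa_l+2}{L}\ge\frac12.
\end{equation*}
All row sums of the nonnegative matrix $\bar T=\frac1N\sum_{j\ge1}T_j$ are thus at least $(1+\sigma/2)/\sqrt{1+\sigma}>1$. Hence $\rho(\bar T)>1$. A solution of \eqref{eq:lmi} would give $\|X^{-1/2}T_jX^{1/2}\|_2<1$ for all $j\ge1$, and then $\rho(\bar T)<1$ by averaging. No solution exists.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

A large multiple $Y_*$ of a solution of \eqref{eq:lmi} satisfies all inequalities in \eqref{eq:sdp} strictly. By Theorem~\ref{thm:stab}, the filter is stable for every plant in $\cS$.

Item 1): The lower bound follows from \eqref{eq:gap}. For the upper bound, use $T_j\one=(\one+\sigma p_j)/\sqrt{1+\sigma}$. Expanding both products shows that
\begin{equation*}
T_j\one\one^TT_j^T+\tfrac{\sigma}{1+\sigma}(\one-p_j)(\one-p_j)^T=\one\one^T+\sigma p_jp_j^T.
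\end{equation*}
Hence $X=\one\one^T+Y$ satisfies, for $j\ge1$,
\begin{equation}\label{eq:inv}
\hat X_j:=T_jXT_j^T+\tfrac{\sigma}{1+\sigma}(\one-p_j)(\one-p_j)^T\preceq X.
\end{equation}

Suppose that $P_{k-1|k-1}\preceq X\otimes\bar P$. Since $\one\one^T\preceq X$,
\begin{equation*}
\mathbb E\,\xi_k\xi_k^T\preceq X\otimes A\bar PA^T+\one\one^T\otimes Q\preceq X\otimes P.
\end{equation*}
The terms of \eqref{eq:error} are uncorrelated, and $K_jR_jK_j^T=\frac\sigma{1+\sigma}\Pi_j$. Lemma~\ref{lem:step} and \eqref{eq:inv} therefore give
\begin{equation*}
P_{k|k}\preceq X\otimes\Pi_0+\sum_{j\ge1}\hat X_j\otimes\Pi_j\preceq X\otimes\bar P.
\end{equation*}
Starting from $e_0=0$ and letting $k\to\infty$ proves \eqref{eq:upper}.

Item 2): Item 1) shows that $\delta(l)$ and $\delta_i(l)$ are at most the stated infima. For the converse, fix $\Omega\succeq0$ with $\tr\Omega=1$, and put
\begin{equation*}
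f(\Omega)=\inf_{Y\in\cY}\tr(\Omega Y).
\end{equation*}

\emph{Step 1: a dual solution.} This problem is strictly feasible and bounded below by zero. By Lemma~\ref{lem:dual}, there are $Z_1,\dots,Z_N\succeq0$ with
\begin{equation}\label{eq:dual}
\begin{gathered}
\sum_{j\ge1}Z_j\preceq\Omega+\sum_{j\ge1}T_j^TZ_jT_j,\\
\sigma\sum_{j\ge1}p_j^TZ_jp_j=f(\Omega).
\end{gathered}
\end{equation}
Define $H$ and $H'$ by \eqref{eq:H}. Then $HH^T\preceq H'H'^T+\Omega$. Lemma~\ref{lem:douglas} gives a matrix $\tilde V$ of size $(N^2+N)\times N^2$ with
\begin{equation}\label{eq:cat}
H=[H',\Omega^{1/2}]\tilde V,\qquad\|\tilde V\|_2\le1.
\end{equation}

\emph{Step 2: a plant with a delay line.} Fix $m\ge1$ and let $n=N^2+mN$. Group $j\ge1$ is the $j$-th block of $N$ coordinates, and group $0$ consists of the last $mN$ coordinates. Write a matrix with $n$ columns as $[U_*,U_1,\dots,U_m]$, where $U_*$ has $N^2$ columns and every other block has $N$. Define $V\in\mathbb R^{n\times n}$ by
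\begin{equation*}
[U_*,U_1,\dots,U_m]V=\big[\,[U_*,U_1]\tilde V,\,U_2,\dots,U_m,\,0\,\big].
\end{equation*}
This map does not increase the norm of any row, so $\|V\|_2\le1$.

For $0<\epsilon<\min(1,\sigma)$, apply Lemma~\ref{lem:real} to $(1-\epsilon)V$ and $\sigma_0=\epsilon$. The resulting plant lies in $\cS$ and has $Q\succ0$ and $\bar P=I$. Denote its matrices $\cA$ and $P^{(l)}-P_{cc}$ by $\cA_\epsilon$ and $\Delta_\epsilon$. As $\epsilon\downarrow0$,
\begin{equation*}
\cA_\epsilon\to\cA_0=\sum_{j=0}^NT_j\otimes D_jV.
\end{equation*}
By \eqref{eq:action}, \eqref{eq:cat}, and $T_0=I$, the matrix $\cA_0^T$ maps
\begin{equation}\label{eq:shift}
[H,\Omega^{1/2},U_2,\dots,U_m]\mapsto[H,U_2,\dots,U_m,0].
\end{equation}
Each step uses up one copy of $\Omega^{1/2}$ and returns $H$ unchanged. Thus $H$ acts as the catalyst of \cite{belovs}.

\emph{Step 3: a test vector.} Let $u=u'+u''$, where $u'$ and $u''$ correspond to
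\begin{equation*}
\tfrac1{\sqrt m}[0,\Omega^{1/2},\dots,\Omega^{1/2}]\quad\text{and}\quad\tfrac1{\sqrt m}[H,0,\dots,0],
\end{equation*}
respectively. Put $u^{(t)}=(\cA_0^T)^tu$. By \eqref{eq:shift}, the block $U_*$ of $u^{(t)}$ equals $H/\sqrt m$ for $0\le t<m$. For these $t$ and all $j\ge1$,
\begin{equation*}
(u^{(t)})^T(p_jp_j^T\otimes D_j)u^{(t)}=p_j^TZ_jp_j/m.
\end{equation*}
Keep only the first $m$ terms of \eqref{eq:gap}, and only the terms with $j\ge1$ in the second line of \eqref{eq:real}. The discarded terms are positive semidefinite, and the remaining finite sum is continuous in $\epsilon$. By \eqref{eq:dual},
\begin{equation*}
\liminf_{\epsilon\downarrow0}u^T\Delta_\epsilon u\ge\sigma\sum_{j\ge1}p_j^TZ_jp_j=f(\Omega).
\end{equation*}

\emph{Step 4: removing the catalyst.} Item 1) gives $\Delta_\epsilon\preceq Y_*\otimes I$. Hence $u''^T\Delta_\epsilon u''\le c/m$, where $c=\|Y_*\|_2\|H\|_F^2$ depends on neither $m$ nor $\epsilon$. The triangle inequality for the seminorm defined by $\Delta_\epsilon$ yields
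\begin{equation}\label{eq:final}
\liminf_{\epsilon\downarrow0}\sqrt{u'^T\Delta_\epsilon u'}\ge\sqrt{f(\Omega)}-\sqrt{c/m}.
\end{equation}
Here $\|u'\|_2^2=\tr\Omega=1$ and $\bar P=I$. Letting $m\to\infty$ gives $\delta(l)\ge f(\Omega)$. The matrices $\Omega$ form a compact convex set, so Lemma~\ref{lem:dual} gives
\begin{equation*}
\delta(l)\ge\sup_\Omega f(\Omega)=\inf_{Y\in\cY}\sup_\Omega\tr(\Omega Y)=\inf_{Y\in\cY}\|Y\|_2.
\end{equation*}

For $\Omega=b_ib_i^T$, only row $i$ of $\Omega^{1/2}$ is nonzero. Then $u'=b_i\otimes v$ for a unit vector $v$, and $u'^T\Delta_\epsilon u'=v^T(P_i^{(l)}-\bar P)v\le\delta_i(l)$. Now \eqref{eq:final} gives $\delta_i(l)\ge\inf_{Y\in\cY}Y_{ii}$. All plants used in this argument have $Q\succ0$, which completes the proof.

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

\emph{Lower bounds:} Let $Y\in\cY$ and $j\ge1$. Iterating \eqref{eq:sdp} gives $Y\succeq\sigma\sum_{t<m}(T_j^tp_j)(T_j^tp_j)^T$ for every $m$. Since $\Gamma_j\ge0$, we have $T_j^tp_j\ge(1+\sigma)^{-t/2}p_j$. For every vector $v\ge0$, it follows that
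\begin{equation*}
v^TYv\ge\sigma(v^Tp_j)^2\sum_{t\ge0}(1+\sigma)^{-t}=(1+\sigma)(v^Tp_j)^2.
\end{equation*}
Take $v=p_j/\|p_j\|_2$ or $v=b_i$. Whenever \eqref{eq:lmi} is feasible, Theorem~\ref{thm:main} then gives the lower bounds in \eqref{eq:eta} and \eqref{eq:pbar}.

\emph{Diagonal solutions:} For a positive vector $w$, put $\|x\|_w^2=\sum_iw_ix_i^2$ and $X=\diag(w)^{-1}$. Suppose that the induced norms satisfy $\|\Gamma_j\|_w\le\gamma<\gamma_\sigma$ for all $j$. Then $\|T_j\|_w\le(1+\sigma\gamma)/\sqrt{1+\sigma}$, and so
\begin{equation}\label{eq:diag}
X-T_jXT_j^T\succeq\frac{\sigma(1-2\gamma-\sigma\gamma^2)}{1+\sigma}X\succ0.
\end{equation}
Thus \eqref{eq:lmi} is feasible. Since $p_jp_j^T\preceq\|p_j\|_w^2X$, the set $\cY$ contains
\begin{equation}\label{eq:Y}
Y=\frac{(1+\sigma)\max_j\|p_j\|_w^2}{1-2\gamma-\sigma\gamma^2}\,\diag(w)^{-1}.
\end{equation}

Item 1): Nonnegativity gives $\|\Gamma_j\|_2\le\|\Gamma_j\|_F\le\|p_j\|_2$. The choice $w=\one$ and $\gamma=\eta$ proves feasibility and the upper bound in \eqref{eq:eta}. Lemma~\ref{lem:pf} gives $\rho(G)^l\le\bar p\le\eta$. Let $h_j\ge\one$ be an eigenvector of $G_j$ for $\rho(G_j)$. Then $p_j\le\rho(G_j)^lh_j$, so one can take $c_G=\max_j\|h_j\|_2$.

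Item 2): For $0<\beta<1$ and a positive probability vector $v$, let
\begin{equation*}
w^T=(1-\beta)\sum_{s\ge0}\beta^sv^TW^{ls}.
\end{equation*}
Then $w$ is a probability vector, $w\ge(1-\beta)v$, and $w^T\Gamma_j\le w^TW^l\le w^T/\beta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:schur}
\|\Gamma_jx\|_w^2\le\sum_iw_ip_{ij}\sum_t[\Gamma_j]_{it}x_t^2\le\frac{\bar p}{\beta}\|x\|_w^2.
\end{equation}
If $\bar p<\gamma_\sigma^2$, then $\gamma=\sqrt{\bar p/\beta}<\gamma_\sigma$ for $\beta$ near one, so \eqref{eq:lmi} is feasible.

If $\theta<1/2$, take $\beta=\theta$. With $\alpha=(1+\sigma)^{-1/2}$, we have $\gamma=\theta\alpha$ and
\begin{equation*}
2\gamma+\sigma\gamma^2=2\theta\alpha+\theta^2(1-\alpha^2)\le2\theta<1.
\end{equation*}
Hence $\gamma<\gamma_\sigma$. Also $\|p_j\|_w\le\bar p$. Theorem~\ref{thm:main} and \eqref{eq:Y} now give
\begin{equation*}
\delta_i(l)\le\frac{(1+\sigma)\bar p^2}{(1-2\theta)(1-\theta)v_i}.
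\end{equation*}
Letting $v\to b_i$ proves the upper bound in \eqref{eq:pbar}.

\section{Proof of Corollary~\ref{cor:zero}}\label{app:zero}

The update \eqref{eq:rescaled} is \eqref{eq:update} with $z_{ij,k}^{(l)}$ replaced by $z_{ij,k}^{(0)}+(z_{ij,k}^{(l)}-z_{ij,k}^{(0)})/(1-p_{ij})$. The errors of these values satisfy \eqref{eq:eps} with
\begin{equation*}
\tilde\Gamma_j=\big(I-\diag(p_j)\big)^{-1}\big(\Gamma_j-\diag(p_j)\big)
\end{equation*}
in place of $\Gamma_j$, and $\tilde\Gamma_j\one=0$. Proposition~\ref{prop:error}, Lemma~\ref{lem:step}, the sufficiency part of Theorem~\ref{thm:stab}, and \eqref{eq:diag} were proved without using the form $\Gamma_j=G_j^l$ or its sign. They therefore apply to $\tilde\Gamma_j$.

If $\|\Gamma_j\|_w\le\gamma$, then $\|\tilde\Gamma_j\|_w\le(\gamma+\bar p)/(1-\bar p)$. Under the first hypothesis, take $w=\one$ and $\gamma=\eta$. The bound is then at most $2\eta/(1-\eta)<\gamma_\sigma$. Under the second hypothesis, use \eqref{eq:schur}. As $\beta\uparrow1$, the bound tends to $\sqrt{\bar p}/(1-\sqrt{\bar p})<\gamma_\sigma$, so it is below $\gamma_\sigma$ for some $\beta<1$.

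In both cases \eqref{eq:diag} shows that the rescaled filter is stable on $\cS$. Its matrix $\cK$ vanishes because $\tilde\Gamma_j\one=0$. By \eqref{eq:gap}, its steady-state covariance is $P_{cc}$.

\end{document}
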